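# Optimal opacity at high detection thresholds: a second bifurcation and an unbounded gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize, over all four contact opacities, the average concurrence of a chaotic quantum dot subject to a minimal detectable squared norm $\mathcal N_0$. The dot has two channels per lead and broken time-reversal invariance, and we solve the problem for every $3/5\le\mathcal N_0<1$. Ideal contacts are the unique optimum up to a critical value $\mathcal N_0^{\star\star}\simeq0.694$. Beyond it, the optimum has a barrier on exactly one channel. As $\mathcal N_0\to1$, the largest gain over the ideal cavity diverges as $0.196\ldots/(1-\mathcal N_0)$. If the two channels of each lead must share the same opacity, the largest gain has exact order $(1-\mathcal N_0)^{-1/2}$.

---

An entangled state is useful only if it is produced often enough to be detected. In many devices the degree of entanglement and the probability of detection compete, and one would like to know the best compromise that the tunable parameters allow.

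A clean example is the orbital entangler of Beenakker *et al.* [1], in which a chaotic cavity scatters two noninteracting electrons into two double-channel leads. The component of the outgoing state with one electron on each side has concurrence $\mathcal C$ and squared norm $\mathcal N$, both of which depend on the sample. For ideal leads, Gopar and Frustaglia [2] obtained the distribution of $\mathcal C$. Rodríguez-Pérez and Novaes [3] obtained the joint distribution and the constraint $\mathcal N(1+\mathcal C)<1$.

Simulations by Almeida and Souza [4] showed that tunnel barriers can raise the concurrence. An analytical treatment became possible when Vidal and Kanzieper [5] found the joint density of reflection eigenvalues with one non-ideal lead. Villamaina and Vivo [6] used it to study the constrained average concurrence
$$
F=\mathbb E\big[\mathcal C\,\Theta(\mathcal N-\mathcal N_0)\big],\tag{1}
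$$
where $\Theta$ is the step function. They kept one lead ideal and gave a common opacity to the two channels of the other. They found that a barrier pays off for $\mathcal N_0<\mathcal N_0^\star\simeq0.3693$, and that above this value the ideal cavity is the best member of their family. They asked how general this picture is, in particular when both leads are non-ideal. Later work treated weak barriers [7] and the other Dyson classes [8]; see [9] for a recent review. To our knowledge, (1) has not been optimized over general contacts.

In this Letter we carry out that optimization for all $\mathcal N_0\ge3/5$. The supremacy of the ideal cavity turns out to end at a second critical threshold, and close to $\mathcal N_0=1$ it is beaten by an arbitrarily large factor. Complete proofs are in the Supplemental Material.

We first fix the setting. The bare cavity has a Haar-distributed $4\times4$ unitary scattering matrix ($\beta=2$). Channel $j$ contains a barrier of opacity $\gamma_j\in[0,1)$ and tunnelling probability $\Gamma_j=1-\gamma_j^2$. Channels $1,2$ are on the left and $3,4$ on the right. The opacities are the same for all samples. If $R>r$ are the two reflection eigenvalues of the whole device, then [1]
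$$
\mathcal N=R+r-2Rr,\qquad \mathcal C=\frac{2\sqrt{R(1-R)\,r(1-r)}}{\mathcal N}.\tag{2}
$$
We write $\varepsilon=1-\mathcal N_0$, and $F_0$ for the value of (1) with ideal contacts.

The new threshold $\mathcal N_0^{\star\star}$ is the unique root in $[3/5,1)$ of
$$
\int_0^{1-\mathcal N_0}\!dM\int_0^\pi\! d\theta\,M^2\sin^2\theta\,\sqrt{1-\frac{M^2\sin^2\theta}{(1-M)^2}}\;\big(1-5M+10M^2\cos^2\theta\big)=0.\tag{3}
$$
We prove that $2/3<\mathcal N_0^{\star\star}<7/10$. Numerically, $\mathcal N_0^{\star\star}\simeq0.694$. Our first main result identifies the global maximum of $F$ over $(\gamma_1,\dots,\gamma_4)\in[0,1)^4$.

* *For $3/5\le\mathcal N_0\le\mathcal N_0^{\star\star}$, the maximum is attained only by ideal contacts.*
* *For $\mathcal N_0^{\star\star}<\mathcal N_0<1$, it is attained exactly when three opacities vanish and the fourth takes a uniquely determined value $\gamma^\star(\mathcal N_0)>0$.*

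The transition is continuous, with
$$
\gamma^\star\sim\text{const}\cdot(\mathcal N_0-\mathcal N_0^{\star\star})^{1/4}\qquad(\mathcal N_0\downarrow\mathcal N_0^{\star\star}).\tag{4}
$$
Unlike the bifurcation found in [6], this one breaks the symmetry between the two channels of a lead.

Two facts reduce the four parameters to one. First, barriers on both leads are statistically equivalent to a random barrier on one lead. Second, with the right lead ideal and $\mathcal N_0\ge2/3$, it always pays to merge the two remaining barriers. In terms of the left tunnelling probabilities,
$$
F\big|_{(\Gamma_1,\Gamma_2)}<F\big|_{(\Gamma_1\Gamma_2,\,1)}\qquad\text{whenever }\Gamma_1,\Gamma_2<1.\tag{5}
$$

Our second main result gives the size of the improvement. *As $\varepsilon\to0$,*
$$
F_0\sim\pi\varepsilon^3,\qquad \max F\sim\frac{\pi}{12}\,\varphi(\kappa^\star)\,\varepsilon^2,\qquad 1-\gamma^{\star2}\sim\kappa^\star\varepsilon,\tag{6}
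$$
*where*
$$
\varphi(\kappa)=\frac{\sqrt\kappa\,(5+8\kappa)}{(1+\kappa)^{5/2}},\qquad \kappa^\star=\frac{1+\sqrt{21}}8 .\tag{7}
$$
*The largest gain depends as follows on the class of contacts allowed.*

| Contacts allowed | $\sup F/F_0$ as $\varepsilon\to0$ |
|---|---|
| $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4=0$, as in [6] | bounded |
| $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$ | exact order $\varepsilon^{-1/2}$ |
| arbitrary | $\sim\varphi(\kappa^\star)/(12\varepsilon)=0.196\ldots/\varepsilon$ |

The mechanism is simple. A norm close to one requires one almost open and one almost closed eigenchannel. An ideal cavity must produce both by chance, while a nearly opaque barrier on one channel supplies the closed one. Two equal uniform barriers do the same at a Fabry–Pérot resonance, but only a fraction of order $\sqrt\varepsilon$ of the samples is resonant. The gain is a relative one: the constraint of [3] forces $F\to0$ for all contacts.

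In summary, we have found the best contacts for the two-channel entangler at $\beta=2$ and every threshold $\mathcal N_0\ge3/5$, together with the sharp asymptotic gain. Our proofs do not cover $\mathcal N_0<3/5$. In particular, it remains open whether the ideal cavity beats all four-opacity competitors all the way down to $\mathcal N_0^\star$. Preserved time-reversal invariance and wider leads are natural next cases.

# Supplemental Material

Section I removes the barriers from one lead. Section II expands $F$ in a positive series and locates $\mathcal N_0^{\star\star}$. Section III proves (5). Section IV completes the first main result, and Section V proves the second. Throughout, $0<\varepsilon\le2/5$.

## I. Reduction to a single non-ideal lead

We use the standard polar decomposition of transfer matrices [10]. Every $T\in U(2,2)$ can be written as $T=UDV$, with $U,V\in\mathcal K=U(2)\times U(2)$ and
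$$
D=\begin{pmatrix}\cosh X&\sinh X\\ \sinh X&\cosh X\end{pmatrix},\qquad X=\mathrm{diag}(X_1,X_2),\quad X_1\ge X_2\ge0.
$$
The reflection eigenvalues are $\tanh^2X_i$, and they determine $D$. For a barrier, the numbers $\tanh X_i$ are its opacities.

The law of the bare cavity is invariant under $\mathcal K$ on both sides. The device therefore has the reflection eigenvalues of $D_RUD_0VD_L$. Here $D_L,D_R$ describe the barriers, $D_0$ describes the cavity, and $U,V$ are Haar distributed in $\mathcal K$. The matrices $U,V,D_0$ are independent.

We now use Gelfand's classical transposition argument [11]. Transposition preserves $\mathcal K$ and fixes every $D$, so it preserves reflection eigenvalues. Hence
$$
D_RUD_0=U_1\,(D_0U^{\mathsf T}D_R)\,U_2,
$$
with $U_1,U_2\in\mathcal K$ depending only on $(U,D_0)$. Drop $U_1$ and absorb $U_2$ into $V$. The reflection eigenvalues then have the law of those of $D_0U^{\mathsf T}(D_RVD_L)$.

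Conditionally on $V$, this is a cavity with an ideal right lead and the *effective barrier* $D_RVD_L$ on the left. Let $F(x,y)$ denote (1) for an ideal right lead and squared left opacities $x\ge y$. We have shown that, for arbitrary contacts,
$$
F=\mathbb E_V\,F(x_V,y_V),\tag{S1}
$$
where $x_V\ge y_V$ are the reflection eigenvalues of $D_RVD_L$.

If both leads are non-ideal, the continuous function $x_V$ is not constant. Indeed, $V=\mathrm{diag}(\mathbb 1,\pm\mathbb 1)$ gives the parameters $|X_{R,i}\pm X_{L,i}|$. Consequently, if $F(x,y)$ has a unique maximizer with $x\ge y$, every device with two non-ideal leads is strictly worse than that maximizer.

## II. Series expansion and the critical threshold

Put
$$
c_l=\binom{l+2}2,\qquad f(u)={}_2F_1(3,3;1;u)=\sum_{l\ge0}c_l^2u^l=\frac{1+4u+u^2}{(1-u)^5}.
$$
For two channels per lead, Eq. (6) of [5] gives the density on $0<r<R<1$ as
$$
\frac43(1-x)^4(1-y)^4(R-r)\,K,\qquad K=\frac{f(xR)f(yr)-f(xr)f(yR)}{x-y}.\tag{S2}
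$$
The case $x=y$ is understood by continuity.

Since $2\mathcal N-1=(2R-1)(1-2r)$, the event $\mathcal N>\mathcal N_0$ is the region
$$
R>\mathcal N_0,\qquad r<r_*(R)=\frac{R-\mathcal N_0}{2R-1}\le\varepsilon .
$$
On this region define
$$
d\omega=\mathcal C\,(R-r)\,dR\,dr=2\sqrt{R(1-R)r(1-r)}\;\frac{1-\zeta}{1+\zeta}\,dR\,dr,\qquad \zeta=\frac{r(1-R)}{R(1-r)}.\tag{S3}
$$
The factor $(1-\zeta)/(1+\zeta)=(R-r)/\mathcal N=\sqrt{1-\mathcal C^2}$ increases with $R$ and decreases with $r$. The measure $\omega$ is invariant under $(R,r)\mapsto(1-r,1-R)$.

For integers $l>m\ge0$, let
$$
b_{l,m}=\int(R^lr^m-R^mr^l)\,d\omega,\qquad A_{l,m}=\frac{4c_lc_m}{l-m}\,b_{l,m}.
$$
Expanding (S2) gives
$$
F(x,y)=\sum_{l>m}p_{l,m}A_{l,m},\qquad p_{l,m}=\frac{(1-x)^4(1-y)^4}{3}\,c_lc_m(l-m)\,\frac{x^ly^m-x^my^l}{x-y}.\tag{S4}
$$
The weights $p_{l,m}$ are nonnegative. They sum to one, as one sees by applying $x\partial_x-y\partial_y$ to $(1-x)^{-3}(1-y)^{-3}$. Also $F_0=A_{1,0}$.

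We repeatedly use Chebyshev's inequality in the following form. Reweighting a probability density by a nonincreasing factor cannot raise the mean of a nondecreasing function, and reweighting by a nondecreasing factor cannot lower it.

### Lowest coefficients

Set $M=1-\mathcal N$ and $s=R+r-1=M\cos\theta$. Then $Rr=(M+s)/2$ and $\mathcal C=M\sin\theta/(1-M)$, and
$$
(R-r)\,d\omega=\tfrac12M^2\sin^2\theta\,\sqrt{1-\mathcal C^2}\;dM\,d\theta,\qquad 0<M<\varepsilon,\quad0<\theta<\pi.\tag{S5}
$$
Write $\langle\cdot\rangle$ for the normalized average with this weight. Odd powers of $s$ average to zero, so
$$
\begin{gathered}
A_{2,0}=F_0,\qquad A_{3,0}=\Big(1+\frac\alpha9\Big)F_0,\qquad A_{4,0}=\Big(1+\frac\alpha4\Big)F_0,\\
A_{2,1}=3\langle M\rangle F_0,\qquad A_{3,1}=\tfrac52\langle M+s^2\rangle F_0,\qquad A_{3,2}=5\langle M^2+s^2\rangle F_0,
\end{gathered}\tag{S6}
$$
where $\alpha=\langle1-5M+10s^2\rangle$. Equation (3) says that $\alpha=0$.

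The density of $M$ is $M^2$ times a decreasing function. At fixed $M$, the factor $\sqrt{1-\mathcal C^2}$ increases with $\cos^2\theta$, while $\sqrt{1-\mathcal C^2}/|\cos\theta|$ decreases. Comparing with the weights $M^2$, $\sin^2\theta$ and $\sin^2\theta\,|\cos\theta|$ gives
$$
\langle M\rangle\le\tfrac34\varepsilon,\qquad\langle M^2\rangle\le\tfrac35\varepsilon^2,\qquad \tfrac14M^2\le\langle s^2\,|\,M\rangle\le\tfrac25M^2.\tag{S7}
$$

### Sign of $\alpha$

For $\varepsilon\le3/10$, the same comparisons give
$$
\alpha\ge\big\langle1-5M+\tfrac52M^2\big\rangle\ge1-\tfrac{15}4\varepsilon+\tfrac32\varepsilon^2>0 .
$$
For $M>1/4$, the conditional mean of $1-5M+10s^2$ is at most $1-5M+4M^2<0$. The integral in (3) thus has a strictly negative $\varepsilon$-derivative for $\varepsilon>1/4$.

At $\varepsilon=1/3$ we have $1-5M+10s^2\ge-2/3$, and therefore
$$
(1-5M+10s^2)\sqrt{1-\mathcal C^2}\le 1-5M+10s^2+\tfrac23\,\mathcal C^2,\qquad \mathcal C^2\le\tfrac94M^2\sin^2\theta .
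$$
Under the weight $M^2\sin^2\theta$, the right side of the first inequality has mean at most $-\frac1{12}+\frac3{40}<0$.

Hence $\alpha$ has exactly one zero $\mathcal N_0^{\star\star}$ in $[3/5,1)$. This zero is simple and lies in $(2/3,7/10)$, and $\alpha$ has the sign of $\mathcal N_0-\mathcal N_0^{\star\star}$.

### Ratios of coefficients

Put $z=r/R$, and normalize $R^lr^m(1-z^{l-m})\,d\omega$ to a probability measure. By (S3), it has the following two properties.

* Given $R$, the density of $r$ on $(0,r_*)$ is $r^{m+1/2}$ times a nonincreasing function. Thus $\mathbb E[r\,|\,R]\le\frac{2m+3}{2m+5}\,r_*(R)$.
* Given $r$, the density of $R$ on $(0,1)$ is $R^{l+1/2}(1-R)^{1/2}$ times a nondecreasing function. Thus $\mathbb ER\ge\frac{2l+3}{2l+6}$.

Since $1-z^n$ increases with $n$, it follows that
$$
b_{l+1,m}\ge\frac{2l+3}{2l+6}\,b_{l,m},\qquad b_{l,m+1}\le\frac{2m+3}{2m+5}\,\varepsilon\,b_{l,m}.\tag{S8}
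$$

If $\mathcal N_0\ge2/3$, then $r_*(R)\le R/3$, because $R(2R-1)-(3R-2)=2(1-R)^2$. In that case, for $l-m\ge3$,
$$
\frac{b_{l-1,m+1}}{b_{l,m}}=\mathbb E\,\frac{z(1-z^{l-m-2})}{1-z^{l-m}}\le\mathbb Ez\le\eta_m:=\frac{2m+3}{3(2m+5)}.\tag{S9}
$$
When $l-m=3$, the function averaged is $z/(1+z+z^2)$, which is increasing and concave on $[0,1]$. Jensen's inequality then improves the bound to $\eta_m/(1+\eta_m+\eta_m^2)$.

## III. Merging of two barriers

Assume $\mathcal N_0\ge2/3$. Put $t_{l,m}=c_l^2c_m^2b_{l,m}$. Then (S4) reads
$$
F=\tfrac43(1-x)^4(1-y)^4Z,\qquad Z=\sum_{i,j\ge0}x^jy^i\sum_{m\le\min(i,j)}t_{i+j+1-m,\,m}.
$$
The vector field $(1-x)\partial_x-(1-y)\partial_y$ preserves $(1-x)(1-y)$. Its flow carries $(x,y)$, with $x\ge y>0$, to $(x+y-xy,0)$ through the region $x>y$. To prove (5), it suffices to show that $W=(1-x)Z_x-(1-y)Z_y$ is positive for $x>y$.

The series $W$ is antisymmetric, so $W=\sum_{j>i}W_{ji}(x^jy^i-x^iy^j)$. Reading off coefficients, with $L=i+j+2$,
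$$
W_{ji}=(j-i)\sum_{m=0}^i\big(t_{L-m,m}-t_{L-m-1,m}\big)-(i+1)\,t_{j+1,i+1}.\tag{S10}
$$
We show that every $W_{ji}$ is positive.

Let $a_m=\big(\frac{m+3}{m+1}\big)^2\eta_m$. For $l=L-m$, the first inequality of (S8) and repeated use of (S9) give
$$
t_{l,m}-t_{l-1,m}\ge\frac{5l+2}{(l+2)(2l+1)}\,t_{l,m},\qquad t_{l,m}\ge\frac{c_l^2}{c_{j+1}^2}\,\frac{t_{j+1,i+1}}{a_m\cdots a_i}.
$$
Hence $W_{ji}>0$ as soon as $\Sigma_{ji}>i+1$, where
$$
\Sigma_{ji}=\frac{j-i}{c_{j+1}^2}\sum_{m=0}^i\frac{q(L-m)}{a_m\cdots a_i},\qquad q(l)=\frac{(5l+2)(l+1)^2(l+2)}{4(2l+1)} .
$$

The function $q$ is increasing. Moreover $q(j+2)/c_{j+1}^2>5/(2j+2)$, which reduces to $9j^2+20j-4>0$. With $Y_i=\sum_{m\le i}(a_m\cdots a_i)^{-1}$, a sufficient condition is therefore
$$
Y_i\ge\frac{2(i+1)(j+1)}{5(j-i)}.\tag{S11}
$$

We have $(a_0,a_1,a_2,a_3)=(\frac95,\frac{20}{21},\frac{175}{243},\frac{27}{44})$, and $a_m<2/3$ for $m\ge4$. The recursion $Y_i=(Y_{i-1}+1)/a_i$ gives
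$$
Y_0=\tfrac59,\qquad Y_1=\tfrac{49}{30},\qquad Y_2>3.65,\qquad Y_3>7.58,
$$
and, by induction, $Y_i>\frac25(i+1)(i+2)$ for $i\ge4$.

The right side of (S11) decreases with $j$. So (S11) holds for all $i\ge4$, for $1\le i\le3$ with $j\ge i+2$, and for $i=0$ with $j\ge3$. Five pairs $(j,i)$ remain.

* For $(2,0)$, we have $\Sigma_{20}=55/54>1$.
* For $(4,3)$, we have $\Sigma_{43}\ge q(6)Y_3/441>4.1$.
* For $(2,1)$ and $(3,2)$, we have $\Sigma_{21}>1.86$ and $\Sigma_{32}\ge q(5)Y_2/225>2.5$. The last use of (S9) has $l-m=3$ here, so $\Sigma_{ji}$ may be multiplied by $1+\eta_i+\eta_i^2>5/4$. The products exceed $2$ and $3$ respectively.
* For $(1,0)$, Eqs. (S6) and (S7) give $W_{10}=b_{1,0}\langle64-212M+100s^2\rangle\ge11\,b_{1,0}$.

This proves (5).

## IV. A barrier on one channel and the second bifurcation

Let $G(\rho)=\omega\{r<\rho<R\}$, so that $b_{k+1,0}=(k+1)\int_0^1\rho^kG(\rho)\,d\rho$. By the symmetry of $\omega$, the function $G$ depends only on $v=(2\rho-1)^2$. Put $H(v)=8G/(1-v)$. Then $A_{k+1,0}$ is the mean of $H$ when $\rho$ has density $(k+2)(k+3)\rho^{k+1}(1-\rho)$. Equivalently,
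$$
A_{k+1,0}=\frac{\int He_k\,d\nu}{\int e_k\,d\nu},\qquad e_k(v)=\sum_j\binom k{2j}v^j,\qquad d\nu=(1-v)\,v^{-1/2}dv\ \text{ on }(0,1).\tag{S12}
$$

### Shape of $H$

We claim that $H$ first increases strictly and then decreases strictly to $H(1)=0$.

Let $g(R)$ be the marginal density of $R$ under $\omega$. Then
$$
H(v)=\frac1{1-v}\int_v^1h(v')\,dv',\qquad h(v)=\frac2{\sqrt v}\;g\Big(\frac{1+\sqrt v}2\Big).
$$
Substitute $2R-1=e^{-\xi}$ and $1-2r=e^{-\xi'}$ in (S3). Up to a constant, $h(e^{-2\xi})$ is the $\xi'$-integral of
$$
e^{(\xi-3\xi')/2}\sqrt{\sinh\xi\,\sinh\xi'}\;\frac{\cosh\frac{\xi-\xi'}2}{\cosh\frac{\xi+\xi'}2},\tag{S13}
$$
restricted to the triangle $\xi,\xi'>0$, $\xi+\xi'<-\ln(2\mathcal N_0-1)\le\ln5$.

Let $w_\pm=\cosh(\xi\pm\xi')$ and $d_\pm=1/(2+2w_\pm)$. Minus the Hessian of the logarithm of (S13) is
$$
\begin{pmatrix}\frac1{2\sinh^2\xi}+d_+-d_-&d_++d_-\\ d_++d_-&\frac1{2\sinh^2\xi'}+d_+-d_-\end{pmatrix}.
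$$
Using $2\sinh\xi\sinh\xi'=w_+-w_-$ and $\sinh^2\xi+\sinh^2\xi'=w_+w_--1$, its determinant equals
$$
\frac1{(w_+-w_-)^2}\left[1-\frac{(w_+-w_-)(w_+-1)}{w_++1}\right].
$$
This is positive, since $1\le w_-<w_+<13/5$. The matrix is positive definite near the origin, and hence on the whole triangle.

Thus (S13) is log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave [12], $h$ is log-concave in $\xi$. It is also continuous, and it vanishes for $v\le(2\mathcal N_0-1)^2$ and at $v=1$.

Now
$$
(1-v)^2H'(v)=\int_v^1\big(h(v')-h(v)\big)\,dv'.
$$
The right side is positive for $v\le(2\mathcal N_0-1)^2$. It decreases strictly from there to the first maximum of $h$, and it is negative from that maximum on. This proves the claim.

### Global stability of the ideal cavity

Let $3/5\le\mathcal N_0\le\mathcal N_0^{\star\star}$, so that $\alpha\le0$. By (S6) and (S12),
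$$
\int(H-F_0)\,d\nu=0,\qquad\int(H-F_0)\,v\,d\nu\le0 .
$$
We apply the cut argument of Karlin and Novikoff [13]. The set $\{H>F_0\}$ is an interval. Let $\ell_k$ be the affine function that agrees with $e_k$ at its endpoints. Since $e_k$ is convex and nondecreasing, $(H-F_0)(e_k-\ell_k)\le0$ everywhere, and $\ell_k$ has nonnegative slope. Therefore
$$
\int(H-F_0)\,e_k\,d\nu\le\int(H-F_0)\,\ell_k\,d\nu\le0 .
$$
So $A_{k+1,0}\le F_0$ for all $k$. The inequality is strict for $k\ge4$, where $e_k$ is strictly convex.

For $m\ge1$, iterating the second inequality of (S8) gives
$$
\frac{A_{l,m}}{A_{l,0}}\le\frac l{l-m}\cdot\frac{3c_m}{2m+3}\Big(\frac25\Big)^m .
$$
For $m=1,2$ and $l\ge4$, the right side is at most $24/25$. For $m\ge3$, use $l/(l-m)\le m+1$. The resulting bound equals $64/75$ at $m=3$ and decreases with $m$. The three remaining coefficients are controlled by (S6) and (S7):
$$
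A_{2,1}\le0.9\,F_0,\qquad A_{3,1}\le0.85\,F_0,\qquad A_{3,2}\le0.68\,F_0 .
$$

Thus every $A_{l,m}\le F_0$, and $A_{5,0}<F_0$. By (S4), $F(x,y)<F_0$ unless $x=y=0$. Section I extends this to all contacts.

### Uniqueness of the optimal opacity

Let $\mathcal N_0>\mathcal N_0^{\star\star}$. Since $\mathcal N_0^{\star\star}>2/3$, Sections I and III leave only the function
$$
F(x,0)=(1-x)^4\sum_{k\ge0}\binom{k+3}3A_{k+1,0}\,x^k.\tag{S14}
$$
With $\delta=1-A_{5,0}/F_0$, Eq. (S6) gives
$$
\frac{F(x,0)}{F_0}-1=(1-x)^4\Big[\tfrac{10}9\alpha x^2+5\alpha x^3-35\,\delta\,x^4+O(x^5)\Big].\tag{S15}
$$
Here $\alpha>0$, so $F(x,0)$ initially rises. As $k\to\infty$ we have $A_{k+1,0}\to H(1)=0$, so $F(x,0)\to0$ as $x\to1$. The maximum $F^\star$ is therefore attained in $(0,1)$.

The function $H-F^\star$ changes sign at most twice. The kernels $v^j$ and $\binom k{2j}$ are totally positive, so integrating or summing against them cannot increase the number of sign changes [14]. By (S12), the sequence $A_{k+1,0}-F^\star$ changes sign at most twice.

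By Descartes' rule for power series [15], $F(x,0)-F^\star$ then has at most two zeros in $(0,1)$, counted with multiplicity. Each maximizer is at least a double zero, so the maximizer $x^\star=\gamma^{\star2}$ is unique. This completes the first main result.

It remains to prove (4). At $\mathcal N_0^{\star\star}$ we have $\delta>0$, and $\sup_{x\ge x_0}F(x,0)<F_0$ for every $x_0>0$. Since $F$ decreases with $\mathcal N_0$ and $F_0$ is continuous, $x^\star\to0$ as $\mathcal N_0\downarrow\mathcal N_0^{\star\star}$. Differentiating (S15), whose coefficients are continuous in $\mathcal N_0$, gives $x^{\star2}\sim\alpha/(63\delta)$. The zero of $\alpha$ is simple, and (4) follows.

## V. Thresholds close to one

Let $\varepsilon\to0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Put $\tau=1-R$ and $\Gamma_1=1-x\le\Gamma_2=1-y$.

By (S3) and $r_*=(\varepsilon-\tau)/(1-2\tau)$, the density of $\tau$ under $\omega$ is, uniformly in $\tau$,
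$$
\tfrac43\,\tau^{1/2}(\varepsilon-\tau)^{3/2}\,\big(1+O(\varepsilon)\big),\qquad0<\tau<\varepsilon.\tag{S16}
$$
In particular, $F_0=12\int(R-r)\,d\omega\sim\pi\varepsilon^3$.

The series
$$
K=\sum_{l>m}c_l^2c_m^2\,\frac{x^ly^m-x^my^l}{x-y}\,(R^lr^m-R^mr^l)
$$
has nonnegative terms, and $x^ly^m-x^my^l\le x^l-y^l$. Keeping only $m=0$ for the lower bound, we see that $K$ lies between $1-r/R$ and $f(r)$ times the divided difference $[f(xR)-f(yR)]/(x-y)$. Since $f'(u)\asymp(1-u)^{-6}$,
$$
K\asymp(\Gamma_1+\tau)^{-5}(\Gamma_2+\tau)^{-1}.\tag{S17}
$$

Differentiating the beta integral
$$
\int_0^1\frac{t^{1/2}(1-t)^{3/2}}{(\kappa+t)^{4}}\,dt=\frac\pi{16}\,\kappa^{-5/2}(1+\kappa)^{-3/2}
$$
in $\kappa$ gives
$$
\kappa^4\int_0^1\frac{t^{1/2}(1-t)^{3/2}}{(\kappa+t)^5}\,dt=\frac\pi{128}\,\varphi(\kappa).\tag{S18}
$$
Inserting (S16)–(S18) into $F=\frac43\Gamma_1^4\Gamma_2^4\int K\,d\omega$ yields
$$
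F(x,y)\lesssim\varepsilon^2\,\Gamma_2^3\,\varphi(\Gamma_1/\varepsilon).\tag{S19}
$$

### Arbitrary contacts

By the first main result we may take $y=0$. Write $\Gamma_1=\kappa\varepsilon$. For $\kappa$ in a compact subset of $(0,\infty)$, we have $K\sim6(\Gamma_1+\tau)^{-5}$ uniformly, so
$$
F\sim\frac\pi{12}\,\varphi(\kappa)\,\varepsilon^2 .
$$
Since $\varphi$ tends to zero at $0$ and at $\infty$, (S19) confines the optimal $\kappa$ to such a compact set. Finally, $\varphi'(\kappa)=0$ reduces to $16\kappa^2-4\kappa-5=0$, whose only positive root is $\kappa^\star$. This proves (6).

### Channel-independent barriers

For one uniform barrier, $\Gamma_1=\Gamma_2$. Then (S19) and $\varphi(\kappa)\le8/\kappa$ give $F\lesssim\varepsilon^3$, so the gain is bounded.

Now take uniform barriers with tunnelling probabilities $\Gamma_L,\Gamma_R$ on the two leads. For $V=\mathrm{diag}(V_1,V_2)$, the upper left block of $D_RVD_L$ is $(V_1+\gamma_L\gamma_RV_2)/\sqrt{\Gamma_L\Gamma_R}$. The effective tunnelling probabilities are its inverse squared singular values,
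$$
\frac{\Gamma_L\Gamma_R}{|1-\gamma_L\gamma_Re^{i\vartheta_n}|^2},\qquad n=1,2.\tag{S20}
$$
The phases $\vartheta_n\in(-\pi,\pi]$ are the eigenphases of a Haar unitary, with joint density proportional to $|e^{i\vartheta_1}-e^{i\vartheta_2}|^2$.

Each number in (S20) is at least $\Gamma_L\Gamma_R/4$. Each has mean $\Gamma_L\Gamma_R/(1-\gamma_L^2\gamma_R^2)\le\sqrt{\Gamma_L\Gamma_R}$. Let $\Gamma_1\le\Gamma_2$ now denote these two numbers. From (S1), (S19) and $\varphi(\kappa)\le8/\sqrt\kappa$,
$$
F\lesssim\varepsilon^{5/2}\;\mathbb E_V\frac{\Gamma_2}{\sqrt{\Gamma_1}}\lesssim\varepsilon^{5/2}.
$$

For the matching lower bound, take $\Gamma_L=\Gamma_R=\sqrt\varepsilon$. The event $|\vartheta_1|\le\sqrt\varepsilon$, $|\vartheta_2|\ge\pi/2$ has probability $\asymp\sqrt\varepsilon$. On this event, (S20) gives $\Gamma_2\ge1/2$ and $\Gamma_1\asymp\varepsilon$, so $F(x_V,y_V)\asymp\varepsilon^2$ by (S16) and (S17). Hence $F\gtrsim\varepsilon^{5/2}$, and the largest gain in this class has exact order $\varepsilon^{-1/2}$.
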